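# Minimum-Time First-Order Optimization at Finite Tolerance: A Cube-Root Law for Randomly Perturbed Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-time value of an instance is the least number of gradient queries with which a span method, tuned with full knowledge of the instance, meets a gradient tolerance. For exact termination in dimension $d$, counting coefficients gives a generic floor of about $\sqrt{2d}$. We show that a positive tolerance changes the exponent. Add a Gaussian quartic polynomial with a radial confining term, at any positive amplitude, to a $C^1$ objective whose gradient grows subcubically. With probability $0.99$, a prescribed point can then be reached to relative accuracy $\delta\le 1/4$ in $O(\min\{(d\log(1/\delta))^{1/3},\sqrt d\})$ steps. No polynomial objective of bounded degree improves this order for most points. When the unperturbed objective is a strongly convex quadratic with Hessian $Q$, we determine the value itself. With high probability and up to logarithmic factors, it is the least $K$ for which some polynomial of degree at most $K$ with $p(0)=1$ satisfies $\log\det(I+p(Q)^2)\le K^3$. This requires an inverse-polynomial controllability margin, and an amplitude and a tolerance that are small enough inverse polynomials in $d$. On the classical tridiagonal worst case, the value falls from $d$ to $d^{1/4}$, up to logarithms.

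**Index Terms.** Oracle complexity, minimum-time control, approximate controllability, smoothed analysis, Krylov subspaces.

## I. Introduction

Lower bounds for first-order methods are usually proved for a class of objectives, by exhibiting one member on which every method confined to the span of its gradients is slow [1], [2]. Mudrik, Kaminer, and Khargonekar [3] proposed to measure a single instance instead. They treat the span coefficients as a control that may depend on the whole instance. The value $V$ is the least number of steps that brings the gradient norm below a tolerance $\varepsilon$.

For exact termination on a strongly convex quadratic, this value is a controllability index. It is generically equal to the dimension $d$ and is attained by conjugate gradient [4]. The central nonlinear finding of [3] is that curvature can lower it. A schedule of $K$ steps has $K(K+1)/2$ coefficients, so a generic objective needs about $\sqrt{2d}$ steps. For some objectives this floor is met on an open set of starts.

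That argument counts dimensions, and it gives no lower bound at a stated positive tolerance. It also leaves open how curvature interacts with the Hessian spectrum, which governs the quadratic case. We address both questions for objectives carrying a random polynomial perturbation, in the manner of smoothed analysis [5].

The answer is that a $K$-step schedule is worth about $K^3$ bits. A nonlinear gradient can magnify a small displacement by a constant factor at every step. Each of the roughly $K^2$ coefficients can therefore deliver about $K$ of its digits to the final iterate. We prove that these bits can be spent on any prescribed subspace. Near a quadratic, up to logarithms, nothing does better than combining them with a polynomial filter.

Several ingredients have precedents. The square-root count is that of Paterson and Stockmeyer for polynomial evaluation [6]. The product of parameter count and depth appears in the capacity of neural networks, with upper bounds from sign patterns [7], [8] and lower bounds from bit extraction [9], [10]. Those constructions design their own circuits, whereas here the nonlinearity is a given random tensor. We steer it through sensitive dependence, an idea from the control of chaos [11], and analyze it by random coding. Our lower bound uses Gaussian conditioning [12] and the support-constraint argument of scenario optimization [13]. It reduces to block Krylov spaces, as do lower bounds for causal matrix–vector algorithms [14], [15]. The difference is that our coefficients are chosen after the instance is known, with unrestricted size and precision.

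The paper makes two contributions, both for large $d$.

The first is the time needed for approximate controllability (Thm. 1). For a perturbed $C^1$ objective with subcubic gradient, convex or not, a given point is reached to relative accuracy $\delta\le1/4$ in $O(\min\{(d\log(1/\delta))^{1/3},\sqrt d\})$ steps with probability $0.99$. A lower bound of the same order holds for most points and every polynomial objective of bounded degree. The square-root count thus takes over only at accuracy $e^{-\Theta(\sqrt d)}$.

The second is a spectral formula for $V$ near a strongly convex quadratic (Thm. 2). It is tight up to logarithms when the controllability margin is inverse polynomial and the amplitude and tolerance are small enough inverse polynomials. The formula produces every exponent in $[1/4,1/3)$, and the exponent $1/4$ on the tridiagonal instance (Example 1).

Section II sets up the model. Section III studies the reachable set, Sec. IV proves the spectral formula, and Sec. V concludes. The longer proofs are in the appendices.

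## II. Problem Formulation

Throughout, $d$ exceeds an absolute constant, and $c,C>0$ are absolute constants that may change from line to line. Vectors and tensors carry the Euclidean norm $|\cdot|$, the operator norm is $\|\cdot\|$, and $P_E$ is the orthogonal projection onto $E$.

### A. The span class and the value

We place the start at $z_0=0$ and consider the iterations
$$z_{k+1}=-\sum_{j=0}^k c_{k,j}\,g_j,\qquad g_j=\nabla f(z_j),\quad c_{k,j}\in\mathbb R. \tag{1}$$
Let $\mathcal R_K$ be the set of all possible $z_K$.

**Definition 1 (Minimum-time value [3]).** The value $V$ is the least $K$ such that $|\nabla f(z)|\le\varepsilon$ for some $z\in\mathcal R_K$.

For strongly convex $f$ we have $V\le d$. Indeed, at the minimizer of $f$ over the current span, the gradient either vanishes or enlarges the span.

### B. The perturbed instance

Let $T$ be the symmetrization of an array in $(\mathbb R^{d+1})^{\otimes4}$ with independent $N(0,1/d)$ entries. Identify $\mathbb R^d$ with the last $d$ coordinates. For a symmetric 3-tensor $e$, define $T[e]\in\mathbb R^d$ by $\langle T[e],v\rangle=\langle T,e\otimes v\rangle$.

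By the usual net argument, there is an absolute $C_0$ such that the event
$$\mathcal B=\{|\langle T,v_1\otimes v_2\otimes v_3\otimes v_4\rangle|\le C_0\ \text{ for all unit }v_1,\dots,v_4\}$$
has probability at least $1-e^{-d}$. Given a base objective $f_0$ and an amplitude $\gamma>0$, set
$$f(z)=f_0(z)+\tfrac\gamma4\big(\langle T,(1,z)^{\otimes4}\rangle+3C_0|z|^4\big). \tag{2}$$
Its gradient is
$$\nabla f(z)=\nabla f_0(z)+\gamma T[(1,z)^{\otimes3}]+3C_0\gamma|z|^2z. \tag{3}$$
On $\mathcal B$, the Hessian of the perturbation is bounded below by $-3C_0\gamma I$. Its gradient and Hessian have norms at most $C\gamma(1+|z|^3)$ and $C\gamma(1+|z|^2)$, respectively.

### C. Two standard tools

**Gaussian conditioning.** Suppose linear functionals of $T$ are observed in sequence, each chosen using the earlier observations. Given the observations, the projection of $T$ onto the orthogonal complement of these functionals has its unconditioned law. We compute covariances from the identity
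$$(k+1)\langle \operatorname{sym}(e\otimes v),\operatorname{sym}(e'\otimes v')\rangle=\langle e,e'\rangle\langle v,v'\rangle+k\langle ev',e'v\rangle, \tag{4}$$
where $e,e'$ are symmetric $k$-tensors and $ev'$ denotes contraction.

**Warren's bound** [7], [8]. A list of $s$ real polynomials of degree at most $D\ge1$ in $\nu$ variables takes at most $(CDs)^\nu$ sign patterns, zeros included.

## III. The Reachable Set: A Cube-Root Law

### A. Independent maps inside one gradient

Write $N(v)=T[v^{\otimes3}]$ for $v\in\mathbb R^d$. This map involves only the degree-four coefficients of (2). It is independent of the *lower coefficients*, which determine $g_0$.

Call a vector *computable with $k$ evaluations* if it lies in the span of a list $g_0,N(v_1),\dots,N(v_k)$ in which each $v_i$ lies in the span of the preceding entries.

**Lemma 1 (Extraction).**

(a) If $f_0\in C^1$ and $|\nabla f_0(z)|=o(|z|^3)$ at infinity, every vector computable with $k$ evaluations lies in the closure of $\mathcal R_{k+1}$.

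(b) If $f_0$ is quadratic and $v$ is in the current gradient span, three queries put $N(v)$ and $\nabla^2f(0)v$ in the span. These queries can be arbitrarily close to the start.

*Proof.* (a) By (3), $\gamma^{-1}\rho^{-3}\nabla f(\rho v)-3C_0|v|^2v\to N(v)$ locally uniformly as $\rho\to\infty$. Use the left side in place of $N$, keeping the coefficients of all linear combinations fixed.

(b) The map $s\mapsto\nabla f(sv)$ is a cubic polynomial with constant term $g_0$. Its linear coefficient is $\nabla^2f(0)v$, and its leading coefficient is $\gamma N(v)+3C_0\gamma|v|^2v$. Interpolate at three nonzero values of $s$. ∎

Set $t_1=g_0/|g_0|$, and let $t_{j+1}$ be the normalized component of $N(t_j)$ orthogonal to $t_1,\dots,t_j$. This component is almost surely nonzero. We generate at most $d/2$ such vectors and call them *tags*.

Let $H$ be the orthogonal complement of all the tags, of dimension $n\ge d/2$. Let $\mathcal M$ be the span of the first $K$ tags. Each remaining tag $t$ defines a linear map on symmetric matrices over $H\oplus\mathcal M$:
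$$\Phi_t(e)=\sqrt{12d}\,P_HT[\operatorname{sym}(t\otimes e)].$$
We abbreviate $\Phi_t(xx^\top)$ to $\Phi_t(x)$. It costs three evaluations, because
$$6T[\operatorname{sym}(t\otimes x\otimes x)]=N(x+t)-N(x-t)-2N(t), \tag{5}$$
and projecting onto $H$ only subtracts tags.

**Lemma 2 (Independent maps).** Given the lower coefficients and the tags, the maps $\Phi_t$ are independent centered Gaussian maps. For $a,a'\in H$,
$$\mathbb E\langle\Phi_t(e),a\rangle\langle\Phi_t(e'),a'\rangle=\langle e,e'\rangle\langle a,a'\rangle+2\langle ea',e'a\rangle. \tag{6}$$

*Proof.* Work in an orthonormal basis extending the tags. Generating the tags reveals only coefficients of monomials divisible by the cube of a tag. The map $\Phi_t$ uses monomials that contain $t$ exactly once, no other tag outside $\mathcal M$, and at least one coordinate of $H$. None of these has been revealed, and different tags use disjoint sets of monomials. Applying (4) twice gives (6). ∎

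### B. Separation and targeting

A *message* is a list $\omega=(v_1,\dots,v_K)$ of unit vectors in $\mathcal M$. Using a different tag at each step, define a *chain* by $x_1=v_1$ and
$$u_{k+1}=\frac{\Phi_k(x_k)}{|\Phi_k(x_k)|},\qquad
x_{k+1}=\begin{cases}\sqrt{1-1/d}\;u_{k+1}+v_{k+1}/\sqrt d,&k<K,\\ u_{k+1},&k\ge K.\end{cases} \tag{7}$$

For unit vectors put $\Delta(x,x')=1-\langle x,x'\rangle^2$. Two messages are *separated* if $\Delta(v_k,v_k')\ge e^{-2K}$ for some $k$.

For independent uniform unit vectors in $\mathcal M$, the variable $\Delta$ has the law $\mathrm{Beta}(\frac{K-1}2,\frac12)$. Hence $\Pr(\Delta\le\eta^2)\le\eta^{K-1}$, and two independent uniform messages satisfy
$$\Pr(\text{not separated})\le e^{-K^2(K-1)}. \tag{8}$$
This is where the cube enters.

**Lemma 3 (Separation).** There are absolute constants $c_1>0$ and $C_1\ge2$ with the following property. Let $K\ge\log d$, and let $x(\omega)$ be the state of (7) at time $\lceil C_1K\rceil$. Then $x(\omega)$ is uniform on the unit sphere of $H$. For any two separated messages run through the same maps,
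$$\mathbb E\,\Delta(x(\omega),x(\omega'))^{-c_1d}\le C.$$

The proof is in Appendix A. A second-moment argument, given in Appendix B, turns separation into control.

**Proposition 1 (Targeting a subspace).** Let $\beta,\delta\in(0,1/2]$ and $K\ge\log d$, with $CK\log(1/\beta)\le d/2$. Generate $CK\log(1/\beta)$ tags. Let $E\subset\mathbb R^d$ be a subspace of dimension $r$, which may depend on the lower coefficients. Say that $w\in E$ is *served* if some $y$, computable with $CK$ further evaluations, satisfies $|P_Ey-w|\le\delta|w|$.

(a) If $K^3\ge Cr\log(1/\delta)$, each fixed $w\in E$ is served with probability at least $1-\beta$.

(b) If $K^3\ge Cr\log(d/\delta)$, then with probability at least $1-\beta$ all $w\in E$ are served. On $\mathcal B$, the vectors $y$ can be chosen with $|y|\le Cd|w|$.

### C. The minimum time for approximate controllability

Define
$$\Gamma(d,\delta)=\min\{(d\log(1/\delta))^{1/3},\ \sqrt d\}.$$

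**Theorem 1 (Cube-root law).** Let $0<\delta\le1/4$.

(a) Let $f$ be given by (2), where $\gamma>0$, $f_0\in C^1$, and $|\nabla f_0(z)|=o(|z|^3)$. For each $x\in\mathbb R^d$, with probability at least $0.99$,
$$\operatorname{dist}(x,\mathcal R_K)\le\delta|x|\qquad\text{for }K=\lceil C\,\Gamma(d,\delta)\rceil.$$
With $K=\lceil C\,\Gamma(d,\delta/d)\rceil$, this holds for all $x$ simultaneously with probability at least $0.99$.

(b) For each $D\ge2$ there is $c_D>0$ with the following property. If $f$ is any polynomial of degree at most $D$ and $K\le c_D\Gamma(d,\delta)$, then the points within distance $\delta$ of $\mathcal R_K$ fill at most a fraction $\delta^{d/4}$ of the unit ball.

*Proof.* (a) When the first term attains the minimum in $\Gamma$, apply Proposition 1 with $E=\mathbb R^d$ and $\beta=0.01$, followed by Lemma 1(a).

Otherwise let $k=\lceil\sqrt d\rceil$. Take $k$ tags spanning $\mathcal M$ and $k$ further tags $s_1,\dots,s_k$. As in Lemma 2, the vectors $P_HT[\operatorname{sym}(t_j\otimes s_i\otimes s_i)]$, for $1\le i,j\le k$, are independent isotropic Gaussians. Since $k^2\ge n$, they span $H$ almost surely. Every vector in $H$ therefore has the form
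$$\sum_{i\le k}P_HT[\operatorname{sym}(v_i\otimes s_i\otimes s_i)],\qquad v_i\in\mathcal M.$$
By (5), every vector in $\mathbb R^d$ is computable with $C\sqrt d$ evaluations. Apply Lemma 1(a) again.

(b) The coordinates of $z_K$ are polynomials of degree at most $D^K$ in at most $K^2$ coefficients. Cut $[-2,2]^d$ into cells of diameter at most $\delta$, using $Cd^{3/2}/\delta$ coordinate hyperplanes. By Warren's bound, $\mathcal R_K$ meets at most
$$\exp\big(CK^2(K\log D+\log(d/\delta))\big)\le\delta^{-d/4}$$
cells when $c_D$ is small. The $\delta$-neighborhood of a cell occupies at most a fraction $(2\delta)^d\le\delta^{d/2}$ of the ball. ∎

**Corollary 1 (The value without convexity).** Assume the hypotheses of Thm. 1(a), and fix $L,\rho>0$ and $0<\varepsilon\le L\rho/4$. The following holds on an event of probability at least $0.99$. If $f$ has a critical point of norm at most $\rho$, and $\nabla f$ is $L$-Lipschitz on the ball of radius $2\rho$, then
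$$V\le C\min\{(d\log(dL\rho/\varepsilon))^{1/3},\ \sqrt d\}.$$

*Proof.* Use the simultaneous statement of Thm. 1(a) with $\delta=\varepsilon/(2L\rho)$. ∎

**Remark 1 (Precision).** If each coefficient comes from a fixed list of $2^B$ numbers, there are at most $2^{K^2B}$ endpoints. Covering half the unit ball to accuracy $\delta$ then requires $K^2B\ge cd\log(1/\delta)$. In the cube-root regime this forces $B\ge cK$, so the long coefficients used above are necessary.

## IV. Near the Quadratic: A Spectral Formula for the Value

Now let
$$f_0(z)=\tfrac12z^\top Qz-b^\top z,\qquad |b|=1. \tag{9}$$
The algorithm has two resources. It can multiply by the Hessian, and it can target a subspace. We show that their best combination determines the value.

**Definition 2 (Controllability margin).** The pair $(Q,b)$ has *margin* $\tau>0$ if:

- the eigenvalues $\lambda_1<\dots<\lambda_d$ of the symmetric matrix $Q$ lie in $[\tau,1]$;
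- consecutive eigenvalues differ by at least $\tau$;
- the components of $b$ in an orthonormal eigenbasis satisfy $|b_i|\ge\tau$.

This is a quantitative form of the Popov–Belevitch–Hautus test. It implies that the controllability index is $d$ and that $\tau\le1/d$.

**Definition 3 (Spectral index).** Set
$$I_K(Q)=\min_{\deg p\le K,\ p(0)=1}\log\det\big(I+p(Q)^2\big),\qquad K_Q=\min\{K\ge1:\ I_K(Q)\le K^3\}.$$

The quantity $I_K$ measures the information that a filter of degree $K$ leaves unresolved. It is nonincreasing in $K$. The choice $p=1$ gives $I_K\le d\log2$, so $K_Q\le\lceil d^{1/3}\rceil$.

**Lemma 4 (Location of the roots).** For every $p$ with $\deg p\le K$ and $p(0)=1$, there is such a polynomial $\tilde p$ with roots in $[\tau,1]$ and $|\tilde p|\le\min\{|p|,\tau^{-K}\}$ on $[\tau,1]$.

*Proof.* In each factor $1-\zeta\lambda$, replace $\zeta\in\mathbb C$ by the nearest point of $[1,1/\tau]$. This does not increase $\lambda|1/\lambda-\zeta|$. ∎

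**Lemma 5 (Random Krylov spaces).** Let $(Q,b)$ have margin $\tau$, and let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors. Let $\mathcal K$ be the span of all $Q^ib$ and $Q^i\xi_j$ with $0\le i<K$. Then
$$\Pr\big(\exists z\in\mathcal K:\ |Qz-b|\le\tau^{7/4}\big)\le\exp\big(-\tfrac12I_K(Q)+CK^3\log(1/\tau)\big).$$

*Proof.* In the eigenbasis, the event yields polynomials $p,q_1,\dots,q_K$ of degree at most $K$, with $p(0)=1$, such that
$$\Big|p(\lambda_i)b_i+\sum_jq_j(\lambda_i)\xi_{j,i}\Big|\le\tau^{7/4},\qquad i=1,\dots,d. \tag{10}$$
These constraints define a polyhedron in $\nu\le3K^2$ coefficients. Suppose it is nonempty. By the optimality conditions and Carathéodory's theorem, its point of least norm is also the point of least norm for some set $J$ of at most $\nu$ rows.

Fix $J$ and condition on those rows. This fixes the polynomials, and the other rows remain independent. A Gaussian variable with mean $m$ and any variance lies in $[-\eta,\eta]$ with probability at most $C\eta/|m|$. Row $i\notin J$ therefore holds with probability at most
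$$\min\{1,\sqrt\tau/|p(\lambda_i)|\}\le\min\{1,\sqrt\tau/|\tilde p(\lambda_i)|\}.$$
Now $\log(1+x^2)\le2\log_+(|x|/\sqrt\tau)+\tau$ and $d\tau\le1$. Using $|\tilde p|\le\tau^{-K}$ on the rows in $J$, the product of these probabilities is at most
$$\exp\big(-\tfrac12I_K+\tfrac12+\nu(K+1)\log(1/\tau)\big).$$
Sum over the at most $(d+1)^\nu$ sets $J$. ∎

**Theorem 2 (Spectral formula).** Let $f$ be given by (2) and (9), where $(Q,b)$ has margin $\tau$. Let $0<\gamma\le\tau^5$ and $0<\varepsilon\le\tau^2$. With probability at least $1-1/d$, the objective is strongly convex and
$$\frac{c\,K_Q}{\log^{1/3}(1/\gamma)}\ \le\ V\ \le\ C\big(K_Q+\log(1/\tau)\big)\log^{1/3}(1/\tau)\,\log(1/\varepsilon). \tag{11}$$
In particular, if $1/\gamma$ and $1/\varepsilon$ are polynomial in $d$, then $V$ equals $K_Q$ up to powers of $\log d$.

The proof is in Appendix C. For comparison, the unperturbed quadratic needs a polynomial with $|p(Q)b|\le\varepsilon$, so it must run at least until $I_K(Q)<1$. Curvature raises the stopping threshold to $K^3$.

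**Example 1 (The tridiagonal instance and its relatives).** Fix $a\ge1$ and let
$$\lambda_i=\sin^2\theta_i,\qquad \theta_i=\frac\pi2\Big(\frac i{d+1}\Big)^a.$$
These eigenvalues meet Definition 2 with $\tau=(d+1)^{-2a}$. Appendix D shows that
$$K_Q=\Theta\big(d^{a/(3a+1)}\big), \tag{12}$$
with constants depending on $a$. By Thm. 2, every exponent in $[1/4,1/3)$ occurs for $V$. In particular, the exponent $1/3$ in Cor. 1 cannot be lowered.

The case $a=1$ includes the classical hard instance $Q=\frac14\operatorname{tridiag}(-1,2,-1)$, $b=e_1$ [2], which has margin $(d+1)^{-2}$. Without perturbation, $\mathcal R_{d-1}$ lies in the span of the first $d-1$ coordinates. On that span, $w=(1,\dots,d)$ satisfies $\langle w,Qz-b\rangle=-1$. Hence $V=d$ whenever $\varepsilon<d^{-3/2}$.

Now take $\varepsilon=(d+1)^{-4}$ and add a perturbation of amplitude $\gamma=(d+1)^{-10}$. With probability at least $1-1/d$, the value becomes $d^{1/4}$, up to logarithmic factors.

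**Remark 2 (Scope).** The upper bounds concern the benchmark of Definition 1 and do not give runnable methods. Lemma 1(a) queries far from the start, while Thm. 2 does not need that device. Theorem 1 is sharp up to constants for a fixed target. Theorem 2 leaves a logarithmic gap, and it does not determine $V$ for large perturbations or exponentially small tolerances.

## V. Conclusion

Exact termination counts the coefficients of a schedule, and termination at finite tolerance counts their usable digits. For Gaussian quartic perturbations this replaces the square root of the dimension by a cube root, and no polynomial of bounded degree gives faster approximate controllability. Near a quadratic with inverse-polynomial margin, amplitude, and tolerance, the value is fixed up to logarithms by a balance between the $K^3$ bits a schedule can deliver and the information a degree-$K$ filter leaves unresolved.

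This also affects how the benchmark should be read. A very small perturbation can lower it by a power of the dimension, because the coefficients can encode the solution. It remains open whether the same formula holds for a fixed structured nonlinearity, such as the logistic loss.

## Appendix A: Proof of Lemma 3

The covariance (6) is invariant under rotations of $H$ that fix $\mathcal M$. Since $x_1\in\mathcal M$, the output is uniform on the sphere of $H$.

**One step.** Let $x,x'$ be nonparallel unit vectors with $|\langle x,x'\rangle|=\tanh h$. Put
$$X=-\log\Delta(x,x')=2\log\cosh h\le h^2.$$
The condition number of the matrix $[x,x']$ is $e^h$. Among all rescalings of two columns, equal lengths minimize the condition number.

The unit matrices $xx^\top$ and $x'x'^\top$ have inner product $\tanh^2h$. Their corresponding parameter is
$$\tfrac12\log\cosh2h\le h-\tfrac13\min\{h,1\}.$$
Let $e^s$ be the condition number of $\Phi_k$ on the plane they span. Condition numbers are submultiplicative, so the normalized images have parameter
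$$h^+\le h-\tfrac13\min\{h,1\}+s.$$
This implies
$$X^+\le X-c\min\{X,1\}+C\min\{s,s^2\}. \tag{13}$$
Indeed, if $s\le\frac16\min\{h,1\}$, then $X$ falls by at least $c\min\{h^2,1\}$. Otherwise both $\min\{X,1\}$ and the possible increase $2s\min\{1,h+s\}$ are at most $C\min\{s,s^2\}$.

**The distortion.** Take an orthonormal basis of that plane. By (6), the projection of $\Phi_k$ onto $H\cap\{x,x'\}^\perp$ is a standard Gaussian $n'\times2$ matrix, with $n'\ge n-2$. The remaining rows, at most two, have entries of variance at most $3$.

The largest singular value thus exceeds $e^u\sqrt n$ with probability at most $Ce^{-cdu^2}$. The product of the two singular values is at least that of the Gaussian block, which has the law of $\chi_{n'}\chi_{n'-1}$ with independent factors. This product falls below $e^{-u}n$ with probability at most $Ce^{-cd\min\{u,u^2\}}$. Hence
$$\Pr(s>u)\le Ce^{-cd\min\{u,u^2\}}.$$
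For $c_1$ small enough, the last term of (13) therefore has conditional exponential moment at most $C$ at rate $c_1d$.

**Iteration.** By convexity of the square, for $2\le k\le K$,
$$\Delta(x_k,x_k')\ge(1-1/d)\,\Delta(u_k,u_k')+\Delta(v_k,v_k')/d.$$
Inserting the message thus raises $X$ by at most $2/d$. It also shows that separated messages satisfy $X_k\le2K+\log d\le3K$ at some fixed time $k\le K$.

From that time on, let $\mu_k=\log\mathbb Ee^{c_1dX_k}$. By (13) and Jensen's inequality,
$$e^{\mu_{k+1}}\le C\big(e^{(1-c)\mu_k}+e^{\mu_k-cc_1d}\big).$$
Consequently $\mu_{k+1}\le\mu_k-c\min\{\mu_k,c_1d\}+C$. Starting from $\mu_k\le3c_1dK$, the sequence falls below $c_1d$ within $CK$ steps. It falls below an absolute constant within $C\log d$ more, and stays there. ∎

## Appendix B: Proof of Proposition 1

Condition on the lower coefficients and the tags.

**One attempt.** Let $F\subset H$ have dimension $r\ge1$, and let $w\in F$ with $|w|\le1$. Fix an integer $m\ge\max\{80,25/c_1\}$. Run $m$ independent chains on the same message, with outputs $x^{(1)},\dots,x^{(m)}$. With $m$ further independent maps $\Psi_j$ from Lemma 2, put
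$$Y(\omega)=m^{-1/2}\sum_j\Psi_j(x^{(j)}(\omega)).$$
This uses $CK$ tags and $CK$ evaluations. On $\mathcal B$ we have $|Y|\le C\sqrt d$.

Let $A\subset F$ be the ball with center $\sqrt r\,w$ and radius $\delta\sqrt r$. Let $\varphi$ be the standard Gaussian density on $F$, and put $\sigma=\int_A\varphi$. The ball contains a cube of side $2\delta$ and lies within radius $2\sqrt r$ of the origin. Hence $\sigma\ge\delta^{Cr}$.

Define $Z=\Pr_\omega(P_FY(\omega)\in A)$, where only the uniform message is averaged. Given the chains, the covariance of $P_FY$ dominates $I$ and has determinant at most $e^2$. Its density is therefore at least $\varphi/e$, and
$$\mathbb EZ\ge\sigma/e. \tag{14}$$

**Two messages.** Fix separated messages $\omega,\omega'$. Given the chains, the pair $(P_FY(\omega),P_FY(\omega'))$ is Gaussian with covariance $\Sigma=\frac1m\sum_j\Sigma_j$. Write $x,x'$ for the two outputs of chain $j$, and set $t=\langle x,x'\rangle$ and $\Delta=1-t^2$. By (6), the quadratic form of $\Sigma_j$ is
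$$\Sigma_j[a,a']=|a|^2+|a'|^2+2t^2\langle a,a'\rangle+2\langle x,a\rangle^2+2\langle x',a'\rangle^2+4t\langle x,a'\rangle\langle x',a\rangle. \tag{15}$$

We first show that $\Sigma_j\succeq c\Delta^3I$. By (4), the form (15) equals
$$3\,|\operatorname{sym}(x\otimes x\otimes a+x'\otimes x'\otimes a')|^2.$$
Choose $v\perp x'$ with $\langle v,x\rangle=1$ and $|v|=\Delta^{-1/2}$. The cubic form
$$S(z)=\langle v,z\rangle^2\big\langle a-\tfrac23\langle a,x\rangle v,\ z\big\rangle$$
satisfies $\nabla S(x)=a$ and $\nabla S(x')=0$, and its tensor has norm at most $2\Delta^{-3/2}|a|$. Pairing with this tensor gives $\Sigma_j[a,a']\ge\Delta^3|a|^2/12$. The same bound holds with $a'$ in place of $a$.

The form (15) splits into a block on $(F\cap\{x,x'\}^\perp)^2$ and a block of dimension at most four. The first has determinant at least $(1-t^4)^r$. Hence $\det\Sigma_j\ge c\Delta^{r+12}$.

Now use $\Sigma^{-1}\succeq2I-\Sigma$ and the concavity of $\log\det$. At $(a,a')\in A^2$, the joint density divided by $\varphi(a)\varphi(a')$ is at most
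$$\prod_j\Big((\det\Sigma_j)^{-1/2}\exp\big(\tfrac12(\Sigma_j[a,a']-|a|^2-|a'|^2)\big)\Big)^{1/m}.$$
Since $|a|,|a'|\le2\sqrt r$ and $e^{t^2}\le1/\Delta$, each factor is at most
$$C\Delta^{-5d/m}\exp\Big(\frac{\langle x,a\rangle^2+\langle x,a'\rangle^2+\langle x',a\rangle^2+\langle x',a'\rangle^2}{m}\Big).$$
Apply Hölder's inequality with five equal exponents. Lemma 3 bounds the moment of $\Delta$. The other four moments are bounded because $x,x'$ are uniform on the sphere of $H$, $|a|^2,|a'|^2\le4n$, and $m\ge80$.

The chains are independent, so the product has expectation at most $C$. Together with (8), this gives
$$\mathbb EZ^2\le C\sigma^2+e^{-K^2(K-1)}\le C\sigma^2$$
when $K^3\ge Cr\log(1/\delta)$. By (14) and Cauchy–Schwarz, $\Pr(Z>0)\ge c$. Thus, with probability at least $c$, some message satisfies $|P_FY/\sqrt r-w|\le\delta$.

**Part (a).** Take $F=P_HE$ and the target $P_Hw/|w|$. The cases $w=0$ and $F=\{0\}$ are trivial. After a successful attempt, set
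$$y=P_{H^\perp}w+|w|\,Y/\sqrt{\dim F}.$$
Then $y-w\in H$, so $|P_E(y-w)|\le|P_F(y-w)|\le\delta|w|$. On $\mathcal B$ we also have $|y|\le C\sqrt d|w|$.

The tags support $C\log(1/\beta)$ independent attempts, so one succeeds with probability at least $1-\beta$. Only the successful attempt is executed.

**Part (b).** Apply (a) with accuracy $\delta/(5\sqrt d)$ and failure probability $\beta/10$. By Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ the set $G$ of targets attained by this construction has standard Gaussian measure at least $0.9$ in $E$.

Let $w\in E$ be any unit vector, and let $\xi$ be standard Gaussian in $E$. The laws of $\xi$ and $\xi+w$ are at total variation distance less than $0.4$, and $\Pr(|\xi|>2\sqrt d)\le1/4$. Hence some $\xi$ with $|\xi|\le2\sqrt d$ has both $\xi\in G$ and $\xi+w\in G$.

Subtract the two corresponding outputs. The error is at most $\delta$, and on $\mathcal B$ the norm is at most $Cd$. Scaling handles general $w$. ∎

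## Appendix C: Proof of Theorem 2

On $\mathcal B$ the objective is $\tau/2$-strongly convex. Its minimizer $z^\star$, and every point meeting the tolerance, has norm at most $C/\tau$.

### 1. The lower bound

Fix $K\ge1$ with
$$I_K(Q)\ge C_2K^3\log(1/\gamma), \tag{16}$$
where $C_2$ is a large constant. Since $I_K\le d\log2$, this gives $C_2K^3\log(1/\gamma)\le d$. We show that $\Pr(V\le K)\le e^{-d}+\gamma$.

The coefficients in (1) are unbounded, so they cannot be discretized directly. We first replace them by a compact description that does not depend on $T$.

**Programs.** Given $a_k\in\mathbb R^k$ for $0\le k<K'$, with $K'\le K$, form the tensors $\phi_k=(1,a_k)^{\otimes3}$, padded by zeros. If they are linearly independent, call their Gram–Schmidt orthonormalization $(e_0,\dots,e_{K'-1})$ a *program*.

Let $U\in\mathbb R^{d\times k}$ have orthonormal columns, and put $\tilde U=1\oplus U$. For a symmetric 3-tensor $e$ on $\mathbb R^{1+k}$, define
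$$\operatorname{ev}(U,e)=QU(e_{00j})_{j=1}^k-e_{000}\,b+\gamma T[\tilde U^{\otimes3}e].$$
To *run* a program, start with the empty matrix $U_0$. Let $W_k$ be the range of $U_k$. Form the *innovation* $P_{W_k^\perp}\operatorname{ev}(U_k,e_k)$, normalize it, and append it to $U_k$.

Every trajectory is a run. To see this, delete the queries that do not enlarge the gradient span. Write the remaining ones as $z_k=U_ka_k$, where $U_k$ orthonormalizes the preceding gradients. By (3),
$$\operatorname{ev}(U_k,\phi_k)=g_k\pmod{W_k},$$
while $\operatorname{ev}(U_k,\phi_j)\in W_k$ for $j<k$. So the $\phi_k$ are independent, and the innovation of $e_k$ is a positive multiple of $P_{W_k^\perp}g_k$.

**A deterministic net.** After clearing Gram determinants, $e_k=\hat e_k/|\hat e_k|$, where $\hat e_k$ is a polynomial of degree at most $CK$ in at most $K^2$ variables. The position of an entry $e_{k,\iota}$ relative to a grid value $g$ is determined by the signs of
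$$\hat e_{k,\iota}\qquad\text{and}\qquad \hat e_{k,\iota}^2-g^2|\hat e_k|^2.$$
Take $\eta=\gamma^{2K+1}$ and a grid of mesh $\eta/(2K)^{3/2}$. Choose one program from each occupied cell, for each length. By Warren's bound, this gives a set $\mathcal N$ with
$$|\mathcal N|\le\exp\big(CK^3\log(1/\gamma)\big).$$
Every program is within $\eta$, term by term, of a member of $\mathcal N$.

**A fixed program.** The tensors $\tilde U_k^{\otimes3}e_k$ are orthonormal, and those up to index $k$ are supported on $\mathbb R\oplus W_k$. By (4), for $v\in W_k^\perp$ the functional $\operatorname{sym}(\tilde U_k^{\otimes3}e_k\otimes v)$ is orthogonal to every functional observed earlier. Gaussian conditioning gives
$$P_{W_k^\perp}T[\tilde U_k^{\otimes3}e_k]=\frac1{2\sqrt d}P_{W_k^\perp}\xi_{k+1}.$$
Here $\xi_1,\xi_2,\dots$ are independent standard Gaussians, obtained by adding auxiliary components in $W_k$.

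This has two consequences. First, each innovation has norm at least $c\gamma$, except with probability $e^{-d}$. Second, by induction the final span lies in the space $\mathcal K$ of Lemma 5.

Take a union bound over $\mathcal N$ and use (16). Except with probability $\gamma$, every program in $\mathcal N$ has both of the following properties:

1. All its innovations have norm at least $c\gamma$.
2. Its final span contains no $z$ with $|Qz-b|\le\tau^{7/4}$.

**Passing to all programs.** On $\mathcal B$ we have $|T[\tilde U^{\otimes3}e]|\le C_0(K+1)^{3/2}|e|$, with the same multilinear bound for differences. Since $\gamma K^{3/2}\le1$, the innovation is $C$-Lipschitz in $(U,e)$.

Compare any trajectory with its representative in $\mathcal N$, whose run is $U_k'$. Property 1 gives
$$\|U_{k+1}-U_{k+1}'\|\le(C/\gamma)\big(\|U_k-U_k'\|+\eta\big).$$
The final frames therefore differ by at most $\gamma^{-2K}\eta=\gamma$.

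If the trajectory meets the tolerance at $z$, then $|Qz-b|\le\varepsilon+C\gamma\tau^{-3}\le C\tau^2$. The corresponding point $U'U^\top z$ is within $C\gamma/\tau$ of $z$. Its residual is at most $\tau^{7/4}$, contradicting property 2.

Finally, take
$$K=\Big\lfloor\frac{K_Q-1}{(C_2\log(1/\gamma))^{1/3}}\Big\rfloor.$$
If $K\ge1$, then $I_K\ge I_{K_Q-1}>(K_Q-1)^3$, so (16) holds and $V>K$. If $K=0$, use $V\ge1$. This proves the left side of (11).

### 2. The upper bound

Put $j=\lceil6\log(1/\tau)\rceil$, $K=K_Q+j$, and $Q'=\nabla^2f(0)$. The matrix $Q'$ depends only on the lower coefficients. On $\mathcal B$ we have $\|Q'-Q\|\le C\gamma$, so its ordered eigenvalues satisfy $|\lambda_i'-\lambda_i|\le C\gamma$.

**The filter.** Let $p$ attain $I_{K_Q}$, with roots in $[\tau,1]$. At most $K_Q$ eigenvalues $\lambda_i$ are at distance less than $\tau/2$ from a root. At these, $|p(\lambda_i')|\le(2/\tau)^{K_Q}$. At all others,
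$$|p(\lambda_i')|\le(1+C\gamma/\tau)^{K_Q}|p(\lambda_i)|\le2|p(\lambda_i)|.$$
Hence $\sum_i\log(1+p(\lambda_i')^2)\le CK^3$.

Define nested eigenspaces of $Q'$. Let $E_0$ correspond to $|p|>1/2$, and let $E_\ell$ correspond to $|p|>e^{2^\ell}$ for $\ell\ge1$. Then $2^\ell\dim E_\ell\le CK^3$, so at most $Cj$ of these spaces are nonzero.

Set $\delta_\ell=\exp(-j2^{\ell+2})$. We have $\dim E_\ell\cdot\log(d/\delta_\ell)\le CjK^3$. Apply Proposition 1(b) to each $E_\ell$, with $\beta=\tau^2$ and message length $\lceil Cj^{1/3}K\rceil$. If this requires more than $d/2$ tags, the claimed bound already follows from $V\le d$. Otherwise all the applications succeed, except with probability $Cj\tau^2$.

**Correcting the unresolved directions.** Let $x$ be any vector. Starting with $x_0=x$, choose $y_\ell$ serving $P_{E_\ell}x_\ell$, and put $x_{\ell+1}=x_\ell-y_\ell$. Then
$$|P_{E_{\ell+1}}x_{\ell+1}|\le\delta_\ell|P_{E_\ell}x_\ell|,\qquad |y_\ell|\le Cd\,|P_{E_\ell}x_\ell|.$$
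Summing, $y=\sum_\ell y_\ell$ satisfies
$$|x-y|\le Cd|x|,\qquad |P_{E_\ell}(x-y)|\le Cd\,\delta_\ell|x|.$$
On $E_\ell\ominus E_{\ell+1}$ we have $|p|\le e^{2^{\ell+1}}$. Therefore
$$|p(Q')^j(x-y)|\le Cd\Big(2^{-j}+\sum_\ell e^{j2^{\ell+1}}\delta_\ell\Big)|x|\le\tau^2|x|. \tag{17}$$

**One round.** Let $z$ lie in the current span, with $|z-z^\star|\le|z^\star|$. Query $w=\nabla f(z)$ and take $x=Q'^{-1}w$ above. The vector $x$ depends on $T$, which is allowed because Proposition 1(b) serves all targets.

With $q(\lambda)=(1-p(\lambda)^j)/\lambda$, form
$$\hat x=y+q(Q')(w-Q'y)=x-p(Q')^j(x-y).$$
By Lemma 1(b), this vector enters the span after $Cj^{4/3}K$ queries.

On the ball of radius $C/\tau$, the Hessian differs from $Q'$ by at most $C\gamma\tau^{-2}$. Hence $|x-(z-z^\star)|\le C\tau^2|z-z^\star|$. Together with (17), this gives
$$|z-\hat x-z^\star|\le\tau|z-z^\star|.$$

Starting from $0$, the tolerance is met after $C\log(1/\varepsilon)/j$ rounds. Including the tags, the total is $Cj^{1/3}K\log(1/\varepsilon)$ queries. The failure probabilities in the two parts sum to at most $1/d$. ∎

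## Appendix D: Proof of (12)

Constants here may depend on $a$. The polynomial defined by
$$p(\sin^2\theta)=\frac{\sin((2K+1)\theta)}{(2K+1)\sin\theta}$$
has degree $K$ and satisfies $p(0)=1$. It obeys $p^2\le\min\{1,(K\theta)^{-2}\}$ for $0<\theta\le\pi/2$. Summing over the $\theta_i$ gives $I_K\le CdK^{-1/a}$.

Conversely, let $p$ attain $I_K$ with roots in $[\tau,1]$, and put $t(\theta)=p(\sin^2\theta)$. The function $e^{2\mathrm iK\theta}t(\theta)$ is bounded and analytic in the upper half-plane. Also $t(\mathrm i/K)\ge1$, because the roots of $p$ are positive.

The Poisson average of $\log|t|$ at $\mathrm i/K$ is therefore at least $-2$. By Jensen's inequality, the corresponding average of $\log(1+t^2)$ is at least $\log(1+e^{-4})$.

Folded onto $[0,\pi/2]$, the Poisson kernel is at most
$$\frac{CK}{1+K^2\theta^2}\le CK^{1/a}\theta^{1/a-1}.$$
Substituting $\theta=\frac\pi2x^a$ gives
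$$\int_0^1\log\big(1+t(\tfrac\pi2x^a)^2\big)\,dx\ge cK^{-1/a}.$$
The integrand has at most $2K$ monotone pieces and is bounded by $CK\log d$. Comparing the integral with its Riemann sum yields
$$I_K\ge cdK^{-1/a}-CK^2\log d.$$
Comparing both bounds on $I_K$ with $K^3$ proves (12). ∎
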